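# Counting with Distorted Paths: an Undecidability Threshold for Temporal Logic over Constraint Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the logic CLTLB over constraint systems consisting of equality and one acyclic relation with arbitrarily long paths. The *distortion* of the relation bounds the length of a path in terms of the length of any other path with the same ends. Polynomial distortion is shown to make reachability and satisfiability undecidable, with no injectivity assumption. This is optimal: every computable nondecreasing bound $f(n)\ge 2n$ that is not polynomially bounded is respected by a relation of in- and out-degree at most two for which both problems are decidable. That relation has no infinite path; for reachability alone, every element can be given a successor. Under distortion $n^c$, with $c\ge3$, the number of variables of depth one that guarantees undecidability lies between $c-1$ and $c+12$.

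## 1. Introduction

Bersani, Frigeri, Morzenti, Pradella, Rossi and San Pietro [2] define CLTLB($\mathcal D$), linear temporal logic with past operators and atomic constraints from a system $\mathcal D$. They restrict its models to partial valuations because full satisfiability is undecidable. Their Corollary 3 asserts undecidability whenever $\mathcal D$ contains equality and a relation $R$ whose graph is acyclic.

Acyclicity alone is not enough, since the logic over $(\mathbb Z,<,=)$ is decidable [7]. The result behind the corollary, due to Demri and D'Souza [7] and recalled in Section 2 of [2], takes $R$ to be an injective function. The question addressed here is how far that hypothesis can be weakened.

With an injective function, a counter is stored as the length of the unique path between two elements. With a general relation, two elements may be joined by paths of different lengths, so each reading of the counter may give a different result. Let $\delta(n)$ be the supremum of the lengths of paths whose ends are also joined by a path of length at most $n$. We call $\delta$ the *distortion* of $R$, and prove the following.

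- If $R$ has arbitrarily long paths and $\delta(n)\le n^c$ for $n\ge2$, then reachability is undecidable and satisfiability is $\Sigma^1_1$-hard. It suffices to use $c+12$ variables and no negated constraints (Theorem 2).
- Let $f(n)\ge2n$ be computable, nondecreasing and not polynomially bounded. Then some connected acyclic relation with arbitrarily long paths, in- and out-degree at most two, and $\delta\le f$ has decidable satisfiability. Over it, every satisfiable formula has an ultimately periodic model, values included (Theorem 4 and Corollary 8).
- For $c\ge3$, the same construction gives distortion at most $n^c$ for $n\geq 2$ and decidability for formulae of depth one with $c-2$ variables. Up to an additive constant, each variable therefore overcomes exactly one degree of distortion (Corollary 9).

The relations with decidable satisfiability have no infinite path. This restriction can be removed for reachability. For satisfiability it is unavoidable for some $f$ (Theorem 10).

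Section 2 reviews related results and Section 3 fixes the definitions. Sections 4 and 5 prove undecidability and decidability. Section 6 combines them and treats infinite paths. Section 7 lists open questions.

## 2. State of the art

Comon and Cortier [5] proved undecidability for temporal logic with integer difference constraints. Demri and Gascon [8] determined how many variables and what depth are needed in that setting. For general constraint systems, the standard criterion is the counting mechanism of Demri and D'Souza [7]: equality together with an injective function whose graph is acyclic. Decidability results for orders and trees are surveyed in [4].

The closest work to Theorem 2 is by Michaliszyn [13]. He proves undecidability over words by defining a relation on pairs of words for which all paths with the same ends have the same length. Predecessors need not be unique, and one is found by walking again from an anchor. Our loops use the same kind of walk. Both [7] and [13] have $\delta(n)=n$, so every reading of a counter is exact. We know of no earlier general criterion that allows inexact readings. In a different model, Henzinger and Raskin [9] showed that undecidability for timed and hybrid automata survives small perturbations.

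On the other side, Cook and Rackoff [6] built finite graphs on which deterministic pebble automata cannot count far. Hofmann and Ramyaa [10] showed that nondeterminism restores counting on these and many other Cayley graphs. Those examples rely on cycles, whereas ours must be acyclic and must withstand nondeterminism.

Section 4 uses loop programs in the sense of Meyer and Ritchie [12]. Section 5 combines a finite-extension construction with the amalgamation of configurations, a technique used for register automata in [3].

## 3. Temporal Logic over Graphs

A *graph* is a pair $G=(D,R)$ with $D\neq\emptyset$ and $R\subseteq D\times D$. It is identified with the constraint system $\langle D,\{R,=\}\rangle$. A *path* of length $n\ge0$ is a sequence $a_0\,R\,a_1\cdots R\,a_n$. Connectedness ignores the direction of edges.

Formulae of CLTLB($G$) are built as in [2] from propositions and constraints $R(\tau,\tau')$ and $\tau=\tau'$, using Boolean connectives and $\mathbf X,\mathbf Y,\mathbf U,\mathbf S$. A term $\tau$ is a variable preceded by operators $\mathbf X$ and $\mathbf Y$, and denotes its value at the shifted instant. A formula has *depth one* if all its terms have the form $x$ or $\mathbf Xx$.

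An *automaton* has registers $\bar x$, finitely many states, an initial state, a set of final states, and finitely many transitions. Each transition is guarded by a Boolean combination of constraints on the old values $\bar x$ and the new values $\bar x'$. Initial register values are arbitrary.

A run is *successful* if it has at least one step and leads from the initial state to a final state. It is *recurrent* if it starts in the initial state and visits final states infinitely often. *Reachability* asks whether a successful run exists. It is the automaton form of the reachability problem of [2], where the bound is existentially quantified.

Two standard effective translations are used [7, 11, 15].

1. An automaton with $k$ registers yields a formula of depth one with $k$ variables that is satisfiable iff there is a recurrent run. States become propositions, and no negation is added in front of a constraint.
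2. A formula yields an automaton that has a recurrent run iff the formula is satisfiable. The registers hold a sliding window of values, and $k$ registers suffice for depth one and $k$ variables. An ultimately periodic run gives an ultimately periodic model.

**Definition 1.** The *distortion* of $G$ is the function $\delta:\mathbb N\to\mathbb N\cup\{\infty\}$ where $\delta(n)$ is the supremum of all $m$ such that, for some $a,b$, there are a path of length $m$ and a path of length at most $n$ from $a$ to $b$.

The function $\delta$ is nondecreasing, and $\delta(0)$ is finite iff $G$ is acyclic. The successor relation has $\delta(n)=n$, while $(\mathbb Z,<)$ has $\delta(1)=\infty$. The relation $1<y-x<2$ on $\mathbb Q$ has $\delta(n)\le2n$.

## 4. Undecidability under Polynomial Distortion

**Theorem 2.** *Let $c\ge1$ be an integer. Let $G$ have arbitrarily long paths and satisfy $\delta(n)\le n^c$ for all $n\ge2$. Then reachability over $G$ is undecidable for automata with $c+12$ registers. Satisfiability of CLTLB($G$) is $\Sigma^1_1$-hard for formulae of depth one with $c+12$ variables and no negated constraints.*

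The proof first implements loop programs with unreliable loops. It then defines an operation that grows so fast that the errors cannot hide how many times it was applied.

A program variable $v$ is stored in two registers $v^-,v^+$. Instructions are implemented as follows, with all other registers unchanged.

- $v:=0$ puts one arbitrary vertex in both $v^-$ and $v^+$.
- $v:=v+1$ moves $v^+$ along an edge.
- $v:=w$ copies both registers.
- **loop** $v$ **do** $P$, where $P$ does not modify $v$, puts a pointer register on $v^-$. Any number of times, it moves the pointer along an edge and executes $P$. It exits by checking that the pointer equals $v^+$.
- **assert** $v\le w$ puts pointers on $v^-$ and $w^-$ and moves them simultaneously any number of times. It checks that the first equals $v^+$, moves the second any further number of times, and checks that it equals $w^+$.

All guards are conjunctions of unnegated constraints.

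The *value* $|v|$ is the integer obtained by giving the executed assignments their usual meaning. Once $v$ is initialized, there is always a path of length $|v|$ from $v^-$ to $v^+$. A *reading* of $v$ is the length of any path between these two vertices.

The number of passes of a completed loop is a reading of its variable. An assertion can be completed iff some reading of $v$ is at most some reading of $w$.

If $|v|>2^c\ge\delta(2)$, every reading $m$ of $v$ exceeds $2$, and hence

$$|v|^{1/c}\le m\le |v|^c. \tag{1}$$

Using auxiliary variables $y,z$, define $\mathrm{Up}(x)$ as follows, with $c+1$ nested loops over $y$.

```
y := x
loop x do
    z := 0
    loop y do ... loop y do z := z+1
    y := z
x := y
```

Put $C=c+1$ and $E(r)=2^{2^r}$. For an integer $s$, define

$$\lambda_0=\mu_0=s,\qquad \lambda_{t+1}=E(\lambda_t^{1/C}),\qquad \mu_{t+1}=E(\mu_t^{C}).$$

**Lemma 3.** *There is an integer $s_0>2^c$, depending only on $c$, such that the following hold for all $s\ge s_0$ and $t\ge0$.*

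*(i) $s\le\lambda_t\le\mu_t$ and $\lambda_{t+1}\ge\mu_t^{2C^2}$.*

*(ii) If $|x|\in[\lambda_t,\mu_t]$, a completed execution of $\mathrm{Up}(x)$ ends with $|x|\in[\lambda_{t+1},\mu_{t+1}]$. All variables that it reads have values in $[\lambda_t,\mu_{t+1}]$.*

*Proof.* (i) Take $s_0$ so large that every real $r\ge s_0$ satisfies

$$E(r^{1/C})\ge r^{2C^2}\quad\text{and}\quad E(r^2)\ge E(r)^{2C^2}.$$

The first inequality gives $\lambda_t\ge s$ for all $t$, and $\lambda_1\ge\mu_0^{2C^2}$. Monotonicity gives $\lambda_t\le\mu_t$. If $\lambda_{t+1}\ge\mu_t^{2C^2}$, then

$$\lambda_{t+2}\ge E(\mu_t^{2C})\ge E(\mu_t^C)^{2C^2}=\mu_{t+1}^{2C^2}.$$

(ii) Let $n$ be the initial value of $x$. By (1), the outer loop makes $m$ passes with $n^{1/c}\le m\le n^c$. Again by (1), each pass replaces $|y|$ by a value between $|y|^{1+1/c}$ and $|y|^{c(c+1)}$. With logarithms in base two, the final value $n'$ therefore satisfies

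$$m\log(1+1/c)\le\log\log n'-\log\log n\le m\log(c^2+c).$$

For $s_0$ large enough, this implies $n^{1/C}\le\log\log n'\le n^C$. The values of $y$ increase from $n$, and the same upper estimate holds after every pass. ∎

*Proof of Theorem 2.* Consider nondeterministic two-counter machines with increments, decrements that block at zero, and zero tests that block elsewhere. Reachability of a state is undecidable [14], and recurrence of a state is $\Sigma^1_1$-hard [1].

The simulating program resets $z$, increments it $s=s_0$ times, and copies it to $x_0,x_1,x_2$. The *level* $t_j$ of $x_j$ is the number of times $\mathrm{Up}(x_j)$ has been executed. Counter $j\in\{1,2\}$ is represented by $t_j-t_0$. The machine's state is kept in the finite control, and its instructions are translated as follows.

| Instruction | Program |
|---|---|
| increment $j$ | $\mathrm{Up}(x_j)$ |
| decrement $j$ | $\mathrm{Up}(x_0)$; $\mathrm{Up}(x_{3-j})$; **assert** $x_0\le x_j$ |
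| test $j$ for zero | **assert** $x_j\le x_0$ |

Final states occur only between these blocks. Five variables and $c+2$ pointers take $c+12$ registers.

Consider any completed sequence of blocks. By Lemma 3, $|x_j|\in[\lambda_{t_j},\mu_{t_j}]$ throughout. Suppose $t_i>t_j=t$. Then every reading of $x_i$ is at least

$$\lambda_{t+1}^{1/c}\ge\mu_t^{2C^2/c}>\mu_t^c,$$

and so exceeds every reading of $x_j$. Thus **assert** $x_i\le x_j$ can be completed only if $t_i\le t_j$. The sequence therefore describes a correct computation of the machine.

Conversely, take a finite or infinite computation of the machine, and execute the program with every reading equal to the value. The value of $x_j$ is then an increasing function of its level, the same for all $j$, so all assertions hold. Only $z$ is ever incremented, and only finitely often after each reset. At each reset, choose the first vertex of a sufficiently long path, and let the increments and pointers follow that path. This realizes the execution over $G$.

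Both problems for counter machines thus reduce to the corresponding problems for automata. Translation 1 gives the statement about formulae. ∎

## 5. Decidability beyond Polynomial Distortion

A *2-DAG* is an acyclic graph with all in-degrees and out-degrees at most two.

**Theorem 4.** *Let $f:\mathbb N\to\mathbb N$ be computable and nondecreasing, with $f(n)\ge2n$. Let $\kappa\in\{1,2,\dots,\infty\}$ be such that $f(n)/n^{k+1}$ is unbounded for every integer $k\le\kappa$. There are computable connected 2-DAGs $G_a$ and $G_b$, with arbitrarily long paths and distortion at most $f$, such that the following hold for automata with at most $\kappa$ registers.*

*(a) Over $G_a$, reachability and the existence of a recurrent run are decidable. If a recurrent run exists, an ultimately periodic one exists. The graph $G_a$ has no infinite path.*

*(b) Over $G_b$, reachability is decidable. Every vertex of $G_b$ has a successor.*

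The construction exploits the fact that a guard can witness a branch of a path, but cannot exclude one. On paths of length $L$, an automaton with $k$ registers has only $O(L^k)$ essentially different configurations. Branches that it does not notice can lead to exponentially many destinations.

For a graph $Y$, let $Y^{(L)}$ be obtained by replacing each edge with a path of length $L$, called its *wire*. Subdividing by $L$ and then by $\ell$ is the same as subdividing by $L\ell$. We also use the following fact:

$$\text{if }S\text{ is a subgraph of }Y\text{ and }L\ge2,\text{ then }S^{(L)}\text{ is an induced subgraph of }Y^{(L)}. \tag{2}$$

Indeed, every edge of $Y^{(L)}$ has an end in the interior of a wire.

Let $F$ be a finite 2-DAG with $|F|$ vertices and a distinguished sink, its *port*. Let $Y$ be a 2-DAG with a distinguished source, its *root*. Then $F\cdot Y$ is the 2-DAG obtained by identifying the port and the root into one vertex $p$.

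**Definition 5.** Let $\bar a$ be a tuple of vertices of $F\cdot Y^{(L)}$. Its *support* $S(\bar a)$ is the subgraph of $Y$ consisting of $p$, the entries that are vertices of $Y$, and the edges, with their ends, whose wires have an entry in their interior.

The *profile* of $\bar a$ is the isomorphism type of its support, together with:

- the vertex $p$;
- the reachability order of $Y$, restricted to the support;
- the location of each entry: a specified vertex of $F\setminus\{p\}$, a vertex of the support, or an edge of the support with a position in $\{1,\dots,L-1\}$.

A *chain* of an automaton is a nonempty finite sequence of steps $(q_t,\bar a_t)\to(q_{t+1},\bar b_t)$ over $F\cdot Y^{(L)}$, from the initial state to a final state, in which $\bar b_t$ and $\bar a_{t+1}$ have the same profile.

Every successful run is a chain. Define the *offset* of an entry to be the entry itself in $F\setminus\{p\}$, zero at a vertex of $Y$, and its position inside a wire otherwise. There are at most $|F|+L$ offsets.

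The support of an $m$-tuple has at most $2m+1$ vertices. Hence at most $\gamma(m)$ profiles have given offsets, for a computable function $\gamma$ independent of $F$, $Y$ and $L$.

We allow registers to be declared *frozen*, meaning that no step changes them. The other registers are *active*.

For an automaton $A$ with $k$ registers $\bar x$, define $A^\circ$ by adding $k$ frozen registers $\bar y$. It simulates $A$ and records a final state $q$ at some moment when $A$ is in $q$ and $\bar x=\bar y$. It may accept when, after at least one more step, $A$ is again in $q$ with $\bar x=\bar y$. Thus $A^\circ$ has a successful run iff $A$ has an ultimately periodic recurrent run.

**Lemma 6.** *Suppose every vertex of $Y$ is comparable with only finitely many vertices in the reachability order. If $A$ has a recurrent run over $F\cdot Y^{(L)}$, then $A^\circ$ has a chain there.*

*Proof.* The run visits configurations $(q,\bar c_1),(q,\bar c_2),\dots$ with the same final state and the same profile. List the vertices of $S(\bar c_i)$ as $v_{i,1},\dots,v_{i,h}$, compatibly with the isomorphisms between supports. Passing to a subsequence, we may assume that each sequence $(v_{i,r})_i$ is constant or injective.

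Choose $j>1$ so that, for every nonconstant index $r$, the vertex $v_{j,r}$ is distinct from and incomparable with every vertex of $S(\bar c_1)$. Exchanging $v_{1,r}$ with $v_{j,r}$ for all $r$ then preserves the edges and the order of $S(\bar c_1)\cup S(\bar c_j)$. So $(\bar c_j,\bar c_1)$ and $(\bar c_1,\bar c_j)$ have the same profile.

Start $A^\circ$ with $\bar y=\bar c_1$. Follow the run to $(q,\bar c_1)$, record $q$, and continue until $(\bar x,\bar y)=(\bar c_j,\bar c_1)$. Replace this tuple by $(\bar c_1,\bar c_j)$, as a chain allows. Repeat the segment from $\bar c_1$ to $\bar c_j$. Now $\bar x=\bar y$, and $A^\circ$ accepts. ∎

A *piece* is a finite connected 2-DAG with a root and a distinct port. It has *kind (a)* if no path leads from the root to the port. It has *kind (b)* if every vertex lies on such a path. It is *$d$-rigid* if any two distinct paths with the same ends both have length at least $d$.

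**Lemma 7.** *Fix a kind. Let $B$ be an automaton with state set $Q$ and $m\ge1$ registers, $k$ of them active. Let $\ell\ge2$ and $d\ge1$, and put*

$$L=3d\ell,\qquad T=|Q|\,\gamma(m)\,(|F|+L)^k,\qquad N=13mT.$$

*Suppose $N\le2^{d-1}$ and $B$ has a chain over $F\cdot Y^{(L)}$ for some rooted 2-DAG $Y$. Then $B$ has a successful run over $F\cdot P^{(\ell)}$ for some $d$-rigid piece $P$ of the given kind with at most $3dN$ edges.*

*Proof.* **Shortening.** Take a shortest chain. No two of its steps start with the same state and profile, since the part from the first up to the second could be removed. The offsets of frozen registers are constant along a chain. Hence there are at most $T$ steps.

**Gluing.** Take disjoint copies of the supports $S_t=S(\bar a_t)\cup S(\bar b_t)$. For each $t$, identify the vertices and edges of $S(\bar b_t)\subseteq S_t$ with those of $S(\bar a_{t+1})\subseteq S_{t+1}$, using the isomorphism given by their common profile.

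The result is a multigraph $Z$ in which every $S_t$ embeds and $p$ is a source. Each edge belongs to $S_t$ for an interval of indices $t$. There are at most $2mT$ edges and at most $4mT$ vertices besides $p$.

The multigraph $Z$ is acyclic. To see this, recall that if two partial orders agree on the intersection of their domains, the transitive closure of their union is a partial order inducing both. Apply this successively to the orders that $Y$ induces on $S_0,S_1,\dots$. They agree on the overlaps because profiles include the order. Every edge of $Z$ is strictly increasing in the resulting order.

**Completion.** We enlarge $Z$ according to the kind.

- For kind (a), add vertices $u,v,w$, the edge $p\to v$, and edges from $u$ to every vertex other than $p$ and $u$.
- For kind (b), add a vertex $w$, the edge $p\to w$, and edges $p\to z\to w$ for every old vertex $z\ne p$.

Now $Z$ is connected and acyclic, with at most $10mT+3\le N$ edges. With root $p$ and port $w$ it satisfies the path condition of the given kind, although its degrees may be large. The new edges belong to no $S_t$.

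**Folding.** Give distinct edges $e$ of $Z$ distinct words $\alpha(e)\in\{0,1\}^d$, so that two edges with the same tail that lie in a common $S_t$ have different first letters.

This is possible. The intervals of the edges leaving one vertex cover each index at most twice, so they can be properly coloured with two colours. The colour is the first letter. The other $d-1$ letters number the edges. Choose words $\beta(e)$ in the same way, with heads in place of tails.

Write $e_0,\dots,e_{3d}$ for the wire of $e$ in $Z^{(3d)}$. Form $P$ by making the following identifications for $1\le i\le d$, and merging parallel edges:

- $e_i=e'_i$, if $e,e'$ have the same tail and $\alpha(e),\alpha(e')$ have the same first $i$ letters;
- $e_{3d-i}=e'_{3d-i}$, if $e,e'$ have the same head and $\beta(e),\beta(e')$ have the same first $i$ letters.

Each vertex of $Z$ thereby becomes the root of a binary out-tree and a binary in-tree. For each edge $e$, a private path $e_d,\dots,e_{2d}$ joins a leaf of an out-tree to a leaf of an in-tree. All in- and out-degrees are at most two, and there are at most $3dN$ edges.

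A nontrivial path between vertices of $Z$ with no such vertex in its interior is the image of one wire. Any cycle would meet a vertex of $Z$, and so would give a cycle of $Z$. Hence $P$ is acyclic, and it is a piece of the given kind.

Two distinct paths with the same ends separate at a vertex of out-degree two and later meet at a vertex of in-degree two. The former is an inner node of an out-tree and the latter an inner node of an in-tree. Between them, each path crosses a whole private path. So $P$ is $d$-rigid.

**The run.** By the choice of first letters, the identifications are injective on each $S_t^{(3d)}$, which is therefore a subgraph of $P$. By (2), $F\cdot S_t^{(L)}$ is an induced subgraph of both $F\cdot Y^{(L)}$ and $F\cdot P^{(\ell)}$. It contains $\bar a_t$ and $\bar b_t$, so their images satisfy the guard of step $t$. The gluing makes the images of $\bar b_t$ and $\bar a_{t+1}$ equal. The images thus form a successful run. ∎

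*Proof of Theorem 4.* Fix a kind. Let the *padding piece* $P_0$ be $p\to v\leftarrow u\to w$ for kind (a), and $p\to w$ for kind (b), with root $p$ and port $w$.

**Construction.** Effectively enumerate all automata with at least one register and at most $\kappa$ active registers. We maintain a finite graph $F$ with a port, initially one vertex, and an integer $\ell$, initially $2$. The stage for an automaton $B$ proceeds as follows, with the notation of Lemma 7.

1. Find $d$ such that
$$N\le2^{d-1}\qquad\text{and}\qquad 2(|F|+3d\ell N)\le f(d\ell). \tag{3}$$
2. Search the finitely many $d$-rigid pieces $P$ of the given kind with at most $3dN$ edges. For each, test whether $B$ has a successful run over the finite graph $F\cdot P^{(\ell)}$.
3. If some $P$ passes, answer *yes* and replace $F$ by $F\cdot P^{(\ell)}$. Otherwise answer *no*.
4. Replace $\ell$ by $L=3d\ell$, and then replace $F$ by $F\cdot P_0^{(\ell)}$.

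Step 1 terminates. As a function of $d$, we have $N=O(d^k)$, so the left side of the second inequality is $O(d^{k+1})$. Since $f$ is nondecreasing and $f(n)/n^{k+1}$ is unbounded, $f(d\ell)/d^{k+1}$ is unbounded too.

Let $G$ be the union of the graphs $F$, with vertices numbered in order of creation. Each $F$ is an induced subgraph of $G$. So $G$ is a computable connected 2-DAG, and the padding gives it arbitrarily long paths. For kind (b), every vertex has a successor. For kind (a), every path lies within two consecutive pieces, so every vertex is comparable with only finitely many vertices.

**Distortion.** Take distinct paths of lengths $n$ and $n'$ with the same ends. They pass through the same ports. Let $P^{(\ell)}$ be the last piece in which they differ. It is not padding, so it was added in step 3, producing a graph $F'$. Let $d$ be the parameter of that stage.

Rigidity gives $n\ge d\ell$. By (3), $2|F'|\le f(d\ell)\le f(n)$. The paths coincide outside $F'$, so

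$$n'\le n+|F'|\le\max(2n,\,2|F'|)\le f(n).$$

Since $f$ is nondecreasing and $f(n)\ge n$, it follows that $\delta\le f$.

**Reachability.** If the stage of $B$ answers *yes*, its run is also a run over $G$. Suppose it answers *no*, and let $F$ be the graph at the start of that stage. Everything added from then on is subdivided by a multiple of $L$. Hence $G=F\cdot Y^{(L)}$ for a rooted 2-DAG $Y$. By Lemma 7, $B$ has no chain there, and in particular no successful run. Running the construction up to the stage of $B$ therefore decides reachability.

**Recurrence, for kind (a).** Let $A$ have at most $\kappa$ registers. Then $A^\circ$ has a stage. If that stage answers *yes*, $A$ has an ultimately periodic recurrent run. If it answers *no*, $A^\circ$ has no chain over $G=F\cdot Y^{(L)}$, and by Lemma 6 $A$ has no recurrent run. ∎

## 6. The Undecidability Threshold

The two theorems match.

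**Corollary 8.** *For a computable nondecreasing $f$ with $f(n)\ge2n$, the following are equivalent.*

1. *$f$ is bounded by a polynomial.*
2. *Satisfiability of CLTLB($G$) is undecidable for every graph $G$ with arbitrarily long paths and $\delta\le f$.*
3. *Reachability is undecidable over every graph with $\delta\le f$ in which every vertex has a successor.*

*The equivalence remains true if only computable connected 2-DAGs are considered.*

*Proof.* If $f$ is polynomially bounded, some integer $c$ satisfies $f(n)\le n^c$ for all $n\ge2$, and Theorem 2 applies. Otherwise, apply Theorem 4 with $\kappa=\infty$, and translation 2. ∎

**Corollary 9.** *For an integer $c\ge3$, let $v(c)$ be the least $k$ such that satisfiability for depth one and $k$ variables is undecidable over every graph with arbitrarily long paths and $\delta(n)\le n^c$ for $n\ge2$. Then*

$$c-1\le v(c)\le c+12.$$

*Proof.* The upper bound is Theorem 2. For the lower bound, apply Theorem 4(a) with $f(n)=\max(2n,n^c)$ and $\kappa=c-2$, and translation 2. ∎

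The degree bound in Theorem 4 is also optimal. If an acyclic graph has all in-degrees at most one, or all out-degrees at most one, then paths are determined by their ends. When it has arbitrarily long paths, Theorem 2 applies with $c=1$.

Finally, parts (a) and (b) of Theorem 4 cannot be merged for every $f$.

**Theorem 10.** *There is a computable nondecreasing $f$, with $f(n)\ge2n$ and not polynomially bounded, such that satisfiability is undecidable over every graph with $\delta\le f$ that has an infinite path $a_0\,R\,a_1\,R\cdots$.*

*Proof.* Use the programs of Section 4 with $c=2$, and write $\mu_t(s)$ for the bound obtained from the initial value $s$. Define

$$g_0=s_0,\qquad h_i=\mu_i(g_i^2+1),\qquad g_{i+1}=2^{h_i+1}.$$

Let $f(n)$ be the maximum of $2n$, $n^2$, and all $g_{i+1}$ with $h_i<n$. This function is computable and nondecreasing. It is not polynomially bounded, since $f(h_i+1)\ge2^{h_i+1}$. On each interval $[g_i,h_i]$ it equals $n^2$.

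Suppose $g_i^2<|v|\le h_i$, and let $m$ be a reading of $v$. Then $m\le f(|v|)=|v|^2$. Also $|v|\le f(m)$, which forces $m>g_i$. If $m\le h_i$, this gives $|v|\le m^2$; if $m>h_i$, the same inequality is trivial. So (1) holds with $c=2$ for all values in $(g_i^2,h_i]$.

Given a deterministic two-counter machine $M$, the program sets $w:=0$ and repeats the following round forever.

1. Increment $w$ and copy it to $x_0,x_1,x_2$. Reset the levels and the state of $M$.
2. Execute **loop** $w$ **do** one simulated step of $M$, blocking if $M$ has halted.
3. Visit a final state.

If $M$ does not halt, the execution with exact readings gives a recurrent run, with $w^+$ following the infinite path.

Suppose $M$ halts within $i$ steps and a recurrent run exists. Consider its round with $|w|=g_i^2+1$. The loop makes more than $g_i\ge i$ passes. During the first $i$ passes all levels are at most $i$.

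By induction over the readings, the estimates of Lemma 3 keep every value that is read in $(g_i^2,h_i]$, where (1) holds. These passes therefore simulate $M$ correctly. The loop blocks by pass $i+1$, a contradiction.

A recurrent run thus exists iff $M$ does not halt, and translation 1 completes the proof. ∎

For this $f$ and $\kappa=\infty$, the graph $G_b$ has decidable reachability and undecidable satisfiability.

## 7. Conclusions and Future Work

The undecidability criterion used in [2] extends from injective functions to all relations with arbitrarily long paths and polynomial distortion. Among computable nondecreasing bounds on the distortion that are at least $2n$, it extends no further, even in degree two. The exponent of the distortion determines, up to an additive constant, how many variables guarantee undecidability.

The decidable systems are obtained by diagonalization, and no useful complexity bound is claimed for them. Explicit examples would be of interest, as would the exact value of $v(c)$. We also leave open whether some acyclic relation of bounded degree with an infinite path has decidable satisfiability. By Theorem 2, its distortion could not be polynomially bounded.

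## References

[1] R. Alur and T. A. Henzinger. A really temporal logic. *J. ACM*, 41(1), 1994.

[2] M. M. Bersani, A. Frigeri, A. Morzenti, M. Pradella, M. Rossi, and P. San Pietro. Bounded reachability for temporal logic over constraint systems. arXiv:1004.1077, 2010.

[3] M. Bojańczyk, L. Segoufin, and S. Toruńczyk. Verification of database-driven systems via amalgamation. In *PODS*, 2013.

[4] C. Carapelle and M. Lohrey. Temporal logics with local constraints. In *CSL*, 2015.

[5] H. Comon and V. Cortier. Flatness is not a weakness. In *CSL*, 2000.

[6] S. A. Cook and C. W. Rackoff. Space lower bounds for maze threadability on restricted machines. *SIAM J. Comput.*, 9(3), 1980.

[7] S. Demri and D. D'Souza. An automata-theoretic approach to constraint LTL. *Inf. Comput.*, 205(3), 2007.

[8] S. Demri and R. Gascon. The effects of bounding syntactic resources on Presburger LTL. *J. Log. Comput.*, 19(6), 2009.

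[9] T. A. Henzinger and J.-F. Raskin. Robust undecidability of timed and hybrid systems. In *HSCC*, 2000.

[10] M. Hofmann and R. Ramyaa. Power of nondeterministic JAGs on Cayley graphs. arXiv:1310.8317, 2013.

[11] O. Lichtenstein, A. Pnueli, and L. Zuck. The glory of the past. In *Logics of Programs*, 1985.

[12] A. R. Meyer and D. M. Ritchie. The complexity of loop programs. In *ACM National Conference*, 1967.

[13] J. Michaliszyn. Undecidability of reachability for constraint automata on words. arXiv:2610.15875, 2026.

[14] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[15] M. Y. Vardi and P. Wolper. Reasoning about infinite computations. *Inf. Comput.*, 115(1), 1994.
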